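\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{On the optimal convergence rate of a doubly boosted\\
Difference-of-Convex Algorithm for regular decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boosted difference-of-convex algorithm (DCA) lengthens the primal step of the DCA. With step lengths $\alpha\in[0,1]$, this improves the worst-case complexity $\eps^{-2}$ by at most a constant factor. We show that the order changes when the dual step is boosted as well. Assume that the objective is bounded below, and that both convex components have positive definite Hessians that are Lipschitz in their own local norms, as self-concordant functions do. With a suitable fixed $\alpha<1$ and a descent safeguard, an average of the iterates is then $\eps$-stationary, in the local norm, after $O(\eps^{-7/4})$ iterations. A parameter-free variant with an occasional line search attains this bound at one of its iterates, and attains $O(\eps^{-5/3})$ under one more order of smoothness. The bounds are affine invariant and contain no dimension, condition number or logarithm. A recent first-order lower bound implies that both exponents are optimal among dimension-free bounds for deterministic methods with the same oracle. Our proofs view the method as nonlinear successive over-relaxation, and apply to all biconvex problems with the corresponding regularity.
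\end{abstract}

\section{Introduction}
Let $f_1$ and $f_2$ be differentiable convex functions on open convex sets $Q_1\subseteq Q_2\subseteq\R^n$, equal to $+\infty$ elsewhere. We study the difference-of-convex (DC) problem
\begin{equation}\label{P}
f^\star:=\inf_{x\in Q_1}f(x),\qquad f=f_1-f_2 .
\end{equation}
Throughout, $f^\star$ is finite, and the starting point $x^1\in Q_1$ satisfies $f(x^1)-f^\star\le\Delta$ for some $\Delta>0$.

The boosted DCA \cite{FM,AFV,AV} with step length $\alpha\ge0$ is the iteration
\begin{equation}\label{BDCA}
y^k=\arg\min_y\ f_1(y)-\ip{\nabla f_2(x^k)}{y},\qquad x^{k+1}=y^k+\alpha(y^k-x^k),
\end{equation}
and $\alpha=0$ gives the DCA \cite{PL}. The DCA has the same worst-case order as gradient descent \cite{AKZ,GT}. Abbaszadehpeivasti, de Klerk and Taylor \cite{AKT} proved that boosting improves the worst case. If $f_1$ and $f_2$ have curvature between $\mu$ and $L$ on $\R^n$, and $\alpha\le\min\{1,2\mu/L\}$, their theorem gives
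\begin{equation}\label{AKT}
\min_{1\le k\le N+1}\frac{\|\nabla f(x^k)\|^2}{L}\le\frac{\Delta}{(1+\alpha\mu/L)N+\frac{L}{2(L-\mu)}} .
\end{equation}
The gain over the DCA is less than a factor of two. We ask how much can be gained in principle, by any method built from DCA subproblems and gradients.

Our starting point is that the DCA alternates between a primal and a dual minimization, and that \eqref{BDCA} over-relaxes only one of the two. The classical speed-up for linear systems \cite{Young} comes from over-relaxing both. This suggests the following method, where
\[
\Phi(y,x):=f_1(y)-f_2(x)-\ip{\nabla f_2(x)}{y-x}\ \ge f(y)
\]
is the usual DCA majorant.

\begin{algorithm}[H]
\caption{Doubly boosted DCA}\label{alg:1}
Pick $x^1\in Q_1$, $N\in\mathbb N$ and $\alpha\in[0,1)$, and set $y^0=x^1$. For $k=1,\dots,N$:
\begin{enumerate}
\item Set $g^k=\nabla f_2(x^k)$.
\item (Dual boost.) Set $y^k=\arg\min_y\ f_1(y)-\ip{g^k+\alpha\big(g^k-\nabla f_1(y^{k-1})\big)}{y}$.\\
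Redo this step with $0$ in place of $\alpha$, unless the minimizer exists and
\[
\Phi(y^{k-1},x^k)-\Phi(y^k,x^k)\ge\tfrac{1-\alpha}{4}\ip{\nabla f_1(y^{k-1})-g^k}{y^{k-1}-y^k}.
\]
\item (Primal boost.) Set $x^{k+1}=y^k+\alpha(y^k-x^k)$.\\
Redo this step with $0$ in place of $\alpha$, unless $x^{k+1}\in Q_2$ and
\[
\Phi(y^k,x^k)-\Phi(y^k,x^{k+1})\ge\tfrac{1-\alpha}{4}\ip{x^k-y^k}{g^k-\nabla f_2(x^{k+1})}.
\]
\end{enumerate}
\end{algorithm}

The vector $\nabla f_1(y^{k-1})$ is known from the previous subproblem. An iteration therefore needs one subproblem and one gradient of $f_2$ when both tests pass, and at most two of each otherwise.

An improvement in order needs more than bounded curvature. Indeed, for quadratic $f_1$ all these methods are first-order methods for $f$, and the $\eps^{-2}$ lower bound of \cite{CDHS1} applies. We use an assumption that, like the DCA itself, does not depend on the coordinates. For a function $\phi$ with positive definite Hessian, put $\|w\|_x=\ip{\nabla^2\phi(x)w}{w}^{1/2}$. Write $\|\cdot\|_x^*$ for the dual norm, and $\|A\|_x=\max_{\|w\|_x=1}|\ip{Aw}{w}|$ for a symmetric matrix $A$.

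\begin{dfn}\label{def:reg}
Let $M>0$ and $\nu\in[1,2]$. A $C^2$ function $\phi$ with positive definite Hessian on an open set $Q$ is \emph{$(M,\nu)$-regular} if, whenever $x\in Q$ and $\|w\|_x,\|w'\|_x\le1/M$, one has $x+w\in Q$ and
\begin{align}
\|\nabla^2\phi(x+w)-\nabla^2\phi(x+w')\|_x&\le M\|w-w'\|_x,\label{R1}\\
\|\nabla^2\phi(x+w)+\nabla^2\phi(x-w)-2\nabla^2\phi(x)\|_x&\le2\,(M\|w\|_x)^\nu.\label{R2}
\end{align}
\end{dfn}

For $\nu=1$, condition \eqref{R2} follows from \eqref{R1}. There are two basic examples.
\begin{itemize}
\item A closed, nondegenerate, standard self-concordant function is $(5,1)$-regular. By \cite[Section 2.1]{NN}, its third derivative at $x+w$ has norm at most $2(1-\|w\|_x)^{-3}$ with respect to $\|\cdot\|_x$.
\item A $\mu$-strongly convex function on $\R^n$ with $L_2$-Lipschitz Hessian is $(M,1)$-regular if $M\ge L_2/\mu^{3/2}$. It is $(M,2)$-regular if, in addition, its third derivative is $L_3$-Lipschitz and $M\ge\sqrt{L_3}/\mu$.
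\end{itemize}
We measure stationarity by the affine invariant quantity
\[
\sigma(x):=\ip{\big(\nabla^2f_1(x)+\nabla^2f_2(x)\big)^{-1}\nabla f(x)}{\nabla f(x)}^{1/2}.
\]
If both curvatures are at most $L$, then $\|\nabla f(x)\|^2/L\le2\sigma(x)^2$, so $\sigma$ controls the criterion in \eqref{AKT}. Hessians appear only in the analysis.

\subsection*{Contributions of this paper}
Below, $c$ and $C$ denote positive absolute constants, whose values may change from line to line. Our first result concerns a fixed step length.

\begin{theorem}\label{thm:fixed}
Let $f_1$ and $f_2$ be $(M,1)$-regular. Let $T\in\mathbb N$, $\alpha=\frac{T-1}{T+1}$ and $N\ge\max\{T,\,CM^2\Delta T^5\}$. After $N$ iterations of Algorithm~\ref{alg:1}, an explicit convex combination $\bar y$ of $T$ consecutive iterates $y^k$ satisfies
\[
\sigma(\bar y)\le C\left(\sqrt{\frac{\Delta}{TN}}+\frac{MT^3\Delta}{N}\right).
\]
In particular, for $T=\lceil(N/(M^2\Delta))^{1/7}\rceil$ and all sufficiently large $N$, one has $\sigma(\bar y)^2\le CM^{2/7}(\Delta/N)^{8/7}$.
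\end{theorem}

Our main result concerns Algorithm~\ref{alg:2} in Section~\ref{sec:adaptive}. It performs the same iterations with a varying $\alpha\in[0,1)$, and occasionally searches for a lower value of $f$ along one line. It uses none of $M$, $\nu$, $\Delta$, $\eps$.

\begin{theorem}\label{thm:main}
Let $f_1$ and $f_2$ be $(M,\nu)$-regular, $0<\eps\le1/M$, and $\theta=\frac{\nu}{2\nu+2}$. Algorithm~\ref{alg:2} generates an iterate $y^k$ with $\sigma(y^k)\le\eps$ within
\[
C\left(1+\frac{\sqrt\Delta}{\eps}+\frac{\Delta}{\eps^2}(M\eps)^\theta\right)
\]
iterations. The last term is $\Delta M^{1/4}\eps^{-7/4}$ for $\nu=1$, and $\Delta M^{1/3}\eps^{-5/3}$ for $\nu=2$.
\end{theorem}

These two exponents cannot be improved. A call to the \emph{DC oracle} either returns the values and gradients of $f_1$ and $f_2$ at a point, or minimizes $f_1-\ip{g}{\cdot}$ for a given $g$. It also reports when a requested quantity does not exist.

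\begin{theorem}\label{thm:opt}
Fix $M,\Delta>0$. Consider deterministic methods that must find a point with $\sigma\le\eps$ for every $(M,\nu)$-regular pair with initial gap at most $\Delta$, in every dimension. As $\eps\to0$, the optimal worst-case number of DC oracle calls is $\Theta(\eps^{-7/4})$ for $\nu=1$ and $\Theta(\eps^{-5/3})$ for $\nu=2$.
\end{theorem}

The lower bounds here are a direct consequence of a theorem of Zhou \cite{Zhou}; our contribution is the matching upper bounds. The next example shows that the dual boost cannot be dropped while keeping $\alpha\in[0,1]$.

\begin{example}\label{ex}
On $\R$, let $f(x)=4\eps\sqrt{1+x^2}$, $f_1(x)=x^2/2$, $f_2=f_1-f$ and $x^1=\Delta/(4\eps)$. The initial gap is at most $\Delta$, and for small $\eps$ both components are $(M,2)$-regular. For $x\ge1$ one has $\sigma(x)\ge f'(x)/\sqrt2\ge2\eps$. An iteration of \eqref{BDCA} with $\alpha\in[0,1]$ moves by $(1+\alpha)|f'(x^k)|\le8\eps$. Thus, however these step lengths are chosen, $\Omega(\Delta/\eps^2)$ iterations pass before an iterate, or an average of iterates, has $\sigma\le\eps$.
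\end{example}

\subsection*{Related work}
In Euclidean first-order optimization, Carmon, Duchi, Hinder and Sidford \cite{CDHS0} obtained the exponents $7/4$ and $5/3$, each with a logarithmic factor. Their principle, that a failed convex analysis exposes a direction of negative curvature, underlies Section~\ref{sec:adaptive}. Logarithm-free $\eps^{-7/4}$ bounds for momentum methods appear in \cite{LL,MT}, and Section~\ref{sec:fixed} adapts the averaging argument of those papers. He and Jiang \cite{HJ} and, up to a logarithm, Liu, Zeng and Zhang \cite{LZZ} recently reached $\eps^{-7/4}$ by gradient descent with very long steps. In our terms this is \eqref{BDCA} with quadratic $f_1$ and with $\alpha$ not confined to $[0,1]$.

All these bounds involve Lipschitz constants in a fixed norm that the method knows. For given $M$ and $\Delta$, such constants can be arbitrarily large or infinite, so these results do not imply ours.

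The primal-dual function of Section~\ref{sec:sor} is standard in DC duality; see \cite{Toland,BB}. Nonlinear successive over-relaxation (SOR) is classical \cite{OR}. It has been studied with a descent safeguard for the Sinkhorn algorithm \cite{TCDP}, and for alternating least squares \cite{ORU}. The accelerated rates in these works are local. We are not aware of an earlier global accelerated bound for SOR on nonconvex problems. Finally, increasing the damping towards the end of a run, and comparing all iterates with the last one, are ideas from the method OGM-G \cite{KF,SRR}. Our schedule and multipliers are different.

\subsection*{Outline of this paper}
Section~\ref{sec:sor} identifies Algorithm~\ref{alg:1} with SOR on a two-block problem. Sections~\ref{sec:fixed} and~\ref{sec:adaptive} analyse SOR for general two-block problems, and deduce Theorems~\ref{thm:fixed} and~\ref{thm:main}. Theorem~\ref{thm:opt} is proved in Section~\ref{sec:opt}. Section~\ref{sec:cons} gives consequences, including accelerated linear convergence under the Polyak--\L ojasiewicz inequality, and Section~\ref{sec:end} lists open questions.

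\section{Boosting as over-relaxation}\label{sec:sor}
We work with the following class of functions, which need not be jointly convex.

\begin{assumption}\label{A}
The function $F:\R^{n_1}\times\R^{n_2}\to\R\cup\{+\infty\}$ is convex in each block. On an open set $Z$, it is $C^2$ and bounded below, and the two diagonal blocks of $\nabla^2F$ are positive definite. The conditions of Definition~\ref{def:reg} hold for $F$ on $Z$ with parameters $(M,\nu)$, where now
\[
\|w\|_z^2:=\ip{\nabla^2_{11}F(z)w_1}{w_1}+\ip{\nabla^2_{22}F(z)w_2}{w_2}.
\]
\end{assumption}

The full Hessian may be indefinite, and its off-diagonal block may be arbitrarily large. To \emph{normalize at $z$} means to change variables linearly in each block so that $\|\cdot\|_z$ becomes the Euclidean norm $\|\cdot\|$. This does not affect any of our algorithms.

A \emph{half-step} from $z\in Z$ on block $i$ with parameter $\alpha\in[0,1)$ is defined as follows. Let $p=\nabla_iF(z)$, padded with zeros in the other block. The \emph{trial point} is the point $z'\in Z$ that differs from $z$ only in block $i$ and satisfies
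\[
\nabla_iF(z')=-\alpha p.
\]
There is at most one such point, by convexity and positive definiteness in the block. It is \emph{accepted} if it exists and
\begin{equation}\label{armijo}
F(z)-F(z')\ge\tfrac{1-\alpha}{4}\ip{p}{z-z'} .
\end{equation}
Otherwise we move to the block minimizer, which is the trial point for $\alpha=0$. An \emph{iteration} is a half-step on block 1 followed by a half-step on block 2.

\begin{lemma}\label{lem:inv}
Let $\nabla^2\phi(0)=I$, and let $\nabla^2\phi$ be $M$-Lipschitz on the ball $\|w\|\le1/M$. If $M\|e\|\le1/4$, there is a $w$ with
\[
\nabla\phi(w)=\nabla\phi(0)+e,\qquad\|w\|\le2\|e\|,\qquad\|w-e\|\le2M\|e\|^2 .
\]
\end{lemma}
\begin{proof}
On the ball $\|w\|\le2\|e\|$, the map $w\mapsto e+w-\nabla\phi(w)+\nabla\phi(0)$ stays within distance $\frac M2\|w\|^2\le2M\|e\|^2\le\|e\|$ of $e$. It has a fixed point by Brouwer's theorem.
\end{proof}

The next lemma places problem \eqref{P} in this framework. As usual, $f_2^*$ is the convex conjugate of $f_2$.

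\begin{lemma}\label{lem:dc}
Let $f_1$ and $f_2$ be $(M,\nu)$-regular, and set
\[
F(y,g)=f_1(y)+f_2^*(g)-\ip{y}{g},\qquad Z=Q_1\times\nabla f_2(Q_2).
\]
\begin{enumerate}
\item[(a)] $F$ satisfies Assumption~\ref{A} with parameters $(8M,\nu)$. On $Z$ one has $F(y,g)\ge f(y)$, with equality if $g=\nabla f_2(y)$.
\item[(b)] Steps 2 and 3 of Algorithm~\ref{alg:1} are the half-steps for $F$ on the blocks $y$ and $g$.
\item[(c)] If $z=(y,g)\in Z$ and $\lambda:=\|\nabla F(z)\|_z^*\le1/(2M)$, then $\sigma(y)\le2\lambda$ and $F(z)\le f(y)+\lambda^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\nabla f_2$ is a $C^1$ diffeomorphism from $Q_2$ onto an open set, with inverse $\nabla f_2^*$. Fix $g=\nabla f_2(x)$ and choose coordinates with $\nabla^2f_2(x)=I$.

(a) Let $t:=M\|e\|\le1/8$. Lemma~\ref{lem:inv} gives $w(e)$ with $\nabla f_2(x+w(e))=g+e$. Then $\nabla^2f_2^*(g+e)=(I+A(e))^{-1}$, where $A(e)=\nabla^2f_2(x+w(e))-I$ has norm at most $2t\le1/4$. This inverse has norm at most $4/3$. Hence $w(\cdot)$ is $\frac43$-Lipschitz, and $\nabla^2f_2^*$ is $(\frac43)^3M$-Lipschitz on this ball. Since $\|w(\pm e)\mp e\|\le2M\|e\|^2$, we also have
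\[
\|A(e)+A(-e)\|\le2t^\nu+4t^2,\qquad\|(I+A(\pm e))^{-1}-I+A(\pm e)\|\le\tfrac{16}{3}t^2 .
\]
The second difference of $\nabla^2f_2^*$ is therefore at most $2t^\nu+15t^2\le2(8t)^\nu$. So $f_2^*$ is $(8M,\nu)$-regular. The off-diagonal block of $\nabla^2F$ is constant, so \eqref{R1} and \eqref{R2} pass to $F$. The rest is the Fenchel--Young inequality.

(b) This follows from $F(y,g)=\Phi(y,x)$ and $\nabla F(y,g)=(\nabla f_1(y)-g,\ x-y)$.

(c) We have $\lambda^2=a^2+b^2$, where $a$ is the norm of $\nabla f_1(y)-g$ with respect to $\nabla^2f_1(y)^{-1}$ and $b=\|x-y\|$. By \eqref{R1}, $\|g-\nabla f_2(y)\|\le\frac54b$ and $\nabla^2f_2(y)\succeq\frac12I$. Writing $\nabla f(y)=(\nabla f_1(y)-g)+(g-\nabla f_2(y))$, the Cauchy--Schwarz inequality gives $\sigma(y)^2\le a^2+\frac{25}{8}b^2\le4\lambda^2$. Finally, $F(z)-f(y)=f_2(y)-f_2(x)-\ip{g}{y-x}\le b^2$.
\end{proof}

For the DC problem we start at $(x^1,\nabla f_2(x^1))$, where $F=f(x^1)$ and $\nabla_2F=0$. We now return to a general $F$ satisfying Assumption~\ref{A}.

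\begin{lemma}\label{lem:half}
Consider a half-step from $z$, and put $\lambda=\|p\|_z^*$ and $m=\frac{1+\alpha}{1-\alpha}$.
\begin{enumerate}
\item[(a)] If $M\lambda\le1/8$, the trial point exists and $\|z'-z\|_z\le4\lambda$.
\item[(b)] The block minimizer exists in $Z$, and the half-step decreases $F$ by at least $\frac{1-\alpha}{12}\min\{\lambda,1/M\}^2$.
\item[(c)] Suppose that $[z,z']\subset Z$ and that, in some normalization, the eigenvalues of $\nabla^2_{ii}F$ on this segment lie in $[1-\eta,1+\eta]$, where $\eta m\le1/3$. Then $z'$ is accepted, and $r=\|z'-z\|$ and $d=F(z)-F(z')$ satisfy
\begin{equation}\label{half}
\|p\|\le\frac{1+\eta}{1+\alpha}\,r,\qquad r^2\le\frac{2md}{1-\eta m}\le3md .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Normalize at $z$ and apply Lemma~\ref{lem:inv} in block $i$ with $e=-(1+\alpha)p$.

(b) In the same normalization, a move of length $t=\min\{\lambda,1/M\}$ along $-p$ stays in $Z$ and decreases $F$ by at least $t\lambda-t^2/2-Mt^3/6\ge t^2/3$. Consequently, a point that nearly minimizes $F$ over block $i$ within $Z$ has block gradient norm at most $1/(8M)$. Applying (a) there with $\alpha=0$ gives the block minimizer $z^\circ$, and $F(z)-F(z^\circ)\ge t^2/3$. If $\alpha>0$ and $z'$ exists, monotonicity of the block gradient gives $\ip{-\alpha p}{z'-z^\circ}\ge0$. Hence
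\[
\ip{p}{z-z'}\ge\ip{p}{z-z^\circ}\ge F(z)-F(z^\circ)\ge t^2/3,
\]
and \eqref{armijo} gives the claim for an accepted point.

(c) Let $w=z'-z$ and $H_s=\nabla^2_{ii}F(z+sw)$. Then $(1+\alpha)p=-\int_0^1H_sw\,ds$, which bounds $\|p\|$. By Taylor's formula,
\[
d=\int_0^1\Big(s-\frac{\alpha}{1+\alpha}\Big)\ip{H_sw}{w}\,ds\ge\Big(\frac1{2m}-\frac\eta2\Big)r^2\ge\frac{r^2}{3m}.
\]
The right-hand side of \eqref{armijo} is at most $(1+\eta)r^2/(4m)\le r^2/(3m)$.
\end{proof}

A run of half-steps that makes little progress can be analysed in a single norm.

\begin{lemma}\label{lem:loc}
Let $z_0,\dots,z_K$ be generated by $K\le2T$ half-steps on alternating blocks, with block gradients $p_k$ and parameters $\alpha_k\le\frac{T-1}{T+1}$. Suppose that $E:=F(z_0)-F(z_K)$ satisfies
\begin{equation}\label{small}
M\sqrt E\le\frac1{100\,T^2}.
\end{equation}
Then all trial points are accepted, so that
\begin{equation}\label{grad}
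\nabla F(z_k)=p_k-\alpha_{k-1}p_{k-1}\qquad(1\le k<K).
\end{equation}
After normalizing at $z_0$, the lengths $r_k=\|z_{k+1}-z_k\|$ satisfy $\sum_kr_k\le R:=3T\sqrt E$. Moreover, \eqref{half} holds for each half-step with $\eta:=MR\le0.03/T$.
\end{lemma}
\begin{proof}
Let $\lambda_k=\|p_k\|^*_{z_k}$ and $d_k=F(z_k)-F(z_{k+1})$. Since $1-\alpha_k\ge1/T$, Lemma~\ref{lem:half}(b) gives $\min\{M\lambda_k,1\}\le M\sqrt{12TE}\le1/(12T)$. By Lemma~\ref{lem:half}(a), the trial point is within $\|\cdot\|_{z_k}$-distance $1/(3TM)$ of $z_k$. By \eqref{R1} and Lemma~\ref{lem:half}(c), normalized at $z_k$, it is accepted and $\|z_{k+1}-z_k\|_{z_k}^2\le3Td_k$. Thus
\[
\sum_k\|z_{k+1}-z_k\|_{z_k}\le\sqrt6\,T\sqrt E .
\]
Now normalize at $z_0$. On the ball of radius $R$ around $z_0$, the diagonal blocks of $\nabla^2F$ have eigenvalues in $[1-\eta,1+\eta]$. If $z_k$ is in this ball, then $r_k\le\sqrt{3/2}\,\|z_{k+1}-z_k\|_{z_k}$. By induction, the path has length at most $R$ and stays in the ball. Lemma~\ref{lem:half}(c) now applies in this normalization.
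\end{proof}

\section{Sublinear convergence with a fixed step length}\label{sec:fixed}
The identity \eqref{grad} is exact. For $\alpha$ close to $1$, it makes the gradients almost cancel when they are averaged.

\begin{theorem}\label{thm:sor1}
Let Assumption~\ref{A} hold, and let the initial value of $F$ exceed $\inf_ZF$ by at most $\Delta$. Let $T\in\mathbb N$, and perform $N\ge\max\{T,\,2\cdot10^4M^2\Delta T^5\}$ iterations with $\alpha=\frac{T-1}{T+1}$. Form $\lfloor N/T\rfloor$ disjoint groups of $T$ consecutive iterations, and let $z_0,\dots,z_{2T}$ be the points of a group with the least decrease. Put
\[
\bar z=\sum_{k=0}^{2T}\omega_kz_k,\qquad\omega_k=\frac{\min\{k,2T-k\}}{T^2}.
\]
Then $\bar z\in Z$ and
\[
\|\nabla F(\bar z)\|^*_{\bar z}\le\min\left\{15\sqrt{\frac\Delta{TN}}+\frac{20MT^3\Delta}{N},\ \frac1M\right\}.
\]
\end{theorem}
\begin{proof}
The decrease in the chosen group is $E\le2T\Delta/N$, so Lemma~\ref{lem:loc} applies. Normalize at $z_0$. The weights sum to one, vanish at both ends, and satisfy $|\omega_k-\alpha\omega_{k+1}|\le3/T^2$. By \eqref{grad} and \eqref{half},
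\[
\Big\|\sum_k\omega_k\nabla F(z_k)\Big\|=\Big\|\sum_{k=0}^{2T-1}(\omega_k-\alpha\omega_{k+1})p_k\Big\|\le\frac{3(1+\eta)R}{T^2}.
\]
The ball of radius $R$ around $z_0$ lies in $Z$ and contains $\bar z$ and all $z_k$. On this ball $\nabla F$ differs from an affine map by at most $MR^2/2$. Therefore
\[
\|\nabla F(\bar z)\|^*_{\bar z}\le\frac1{\sqrt{1-\eta}}\left(\frac{3(1+\eta)R}{T^2}+MR^2\right)\le\frac{10\sqrt E}{T}+10MT^2E .
\]
The two bounds follow from $E\le2T\Delta/N$ and from \eqref{small}.
\end{proof}

Theorem~\ref{thm:fixed} follows by Lemma~\ref{lem:dc}, with $\bar y$ the first block of $\bar z$.

\section{Sublinear convergence with adaptive step lengths}\label{sec:adaptive}
We now remove the averaging and the need to know the constants, and we exploit \eqref{R2}. The method runs in epochs, in each of which $\alpha$ falls from nearly $1$ to $0$. It then tests an inequality that holds if $F$ behaved like a convex function along the path. The outcome determines the length of the next epoch. The cap $\bar q$ below is $\infty$, except in Corollary~\ref{cor:PL}.

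\begin{algorithm}[H]
\caption{Doubly boosted DCA with adaptive step lengths, in two-block form}\label{alg:2}
Pick $z\in Z$ with $\nabla_2F(z)=0$ and a cap $\bar q\in\{2,4,8,\dots\}\cup\{\infty\}$. Set $q=2$ and repeat:
\begin{enumerate}
\item Set $T=q^2$. Starting from $z$, for $l=T,T-1,\dots,q$, perform one iteration with
\[
\alpha=\frac{l^2-T}{l^2+T}.
\]
Let $z_0,\dots,z_K$ be the points of these half-steps. Let $D_l$ be the decrease of $F$ in the iteration labelled $l$, and $E_l=D_q+\dots+D_l$. Stop if $D_q=0$.
\item (Success.) If
\begin{equation}\label{test}
\sum_{l=q}^T\Big(\frac ql\Big)^6D_l\le\Big(\frac{12}q\Big)^3E_T,
\end{equation}
set $z\leftarrow z_K$ and $q\leftarrow\min\{2q,\bar q\}$.
\item (Failure.) Otherwise, let $l(k)$ be the label of the half-step from $z_k$, and
\[
\beta_k=F(z_k)-F(z_K)-\ip{\nabla F(z_k)}{z_k-z_K}.
\]
Choose $k<K$ maximizing $\beta_k/(l(k)E_{l(k)})$, and let $\mathcal L=Z\cap\{z_k+s(z_K-z_k):s\in\R\}$. Move to a point $z\in Z$ with
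\[
\nabla_2F(z)=0,\qquad F(z)\le\tfrac12\big(F(z_K)+\inf\nolimits_{\mathcal L}F\big),
\]
and set $q\leftarrow q/2$.
\end{enumerate}
\end{algorithm}

If $D_q=0$, then $z_K$ is stationary by Lemma~\ref{lem:half}(b). The test \eqref{test} always holds when $q\le12$, so $q$ never falls below $2$. Step 3 is an inexact line search followed by a minimization over block 2.

For the DC problem, step 3 does not need $f_2^*$. By Lemma~\ref{lem:dc}(a), it suffices to search the projection of the line onto the first block for a point $y$ that achieves half of the possible decrease of $f$, and to take $z=(y,\nabla f_2(y))$. The numbers $D_l$ and $\beta_k$ are available from Algorithm~\ref{alg:1}.

\begin{theorem}\label{thm:sor2}
Let Assumption~\ref{A} hold, let the initial value of $F$ exceed $\inf_ZF$ by at most $\Delta$, and let $0<\eps\le1/(8M)$. With $\theta=\frac\nu{2\nu+2}$ and $\bar q=\infty$, Algorithm~\ref{alg:2} generates a point with $\|\nabla F(z_k)\|^*_{z_k}\le\eps$ within
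\[
C\big(1+\sqrt\Delta/\eps+\Delta\eps^{-2}(M\eps)^\theta\big)
\]
iterations.
\end{theorem}

\begin{proof}
The proof has four parts:
\begin{enumerate}
\item Give a sufficient condition for success.
\item Bound the decrease in a successful epoch.
\item Bound the decrease in a failed epoch.
\item Pair failures with successes and count the iterations.
\end{enumerate}
Within an epoch we write $E=E_T$, $E_{q-1}=0$ and $d_k=F(z_k)-F(z_{k+1})$. In iteration $l$, the ratio $\frac{1+\alpha}{1-\alpha}$ equals $m_l:=l^2/T$, and $1\le m_l\le l\le T$.

\paragraph{Part 1 of the proof: a sufficient condition for success.}
We show that \eqref{test} holds if \eqref{small} holds and
\begin{equation}\label{nearconvex}
\beta_k\le\frac{l(k)}{20T}\,E_{l(k)}\qquad\text{for all }k<K .
\end{equation}
Apply Lemma~\ref{lem:loc} and normalize at $z_0$. We will add the inequalities \eqref{nearconvex} with multipliers $w_{l(k)}$, defined for $l=T,\dots,q$ by
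\[
a_l=1-\frac{3l}{20T},\qquad b_l=\frac{l(T+4l)}{3T},\qquad V_T=1,\qquad w_l=\frac{V_l}{b_l},\qquad V_{l-1}=V_l+a_lw_l .
\]

\emph{The multipliers vary slowly.} For $l>q$,
\[
1\le\frac{w_{l-1}}{w_l}=\frac{b_l+a_l}{b_{l-1}}\le\frac{b_l+1}{b_{l-1}}\le\frac{l+3}{l-1},
\]
where the last inequality reduces to $8l\ge12$. In iteration $l$ we have $\alpha\le\frac{l-1}{l+1}$, and hence $\alpha(1+w_{l-1}/w_l)\le2$. With $\omega_k:=w_{l(k)}$, it follows that
\begin{equation}\label{slow}
|\omega_k-\alpha_k\omega_{k+1}|\le(1-\alpha_k)\,\omega_k\qquad(0\le k\le K-2).
\end{equation}

\emph{Summation by parts.} The epoch starts with $\nabla F(z_0)=p_0$. By \eqref{grad},
\begin{equation}\label{parts}
\sum_{k=0}^{K-1}\omega_k\ip{\nabla F(z_k)}{z_k-z_K}
=\sum_{k=0}^{K-1}\omega_k\ip{p_k}{z_k-z_{k+1}}
+\sum_{k=0}^{K-2}(\omega_k-\alpha_k\omega_{k+1})\ip{p_k}{z_{k+1}-z_K}.
\end{equation}
Fix $l$ and put $t=l/T\le1$. Since $\eta\le0.015\,t$ and $\eta m_l\le0.03\,t$,
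\[
\frac{1+\eta}{1-\eta m_l}\le\rho:=1+\frac t{20}.
\]
Let $l(k)=l$. By \eqref{half} and $\frac1{1+\alpha_k}=\frac{m_l+1}{2m_l}$,
\[
\ip{p_k}{z_k-z_{k+1}}\le\rho\,(m_l+1)\,d_k .
\]
Only the later half-steps on the same block contribute to $\ip{p_k}{z_{k+1}-z_K}$. They have indices $j=k+2,k+4,\dots$, one in each later iteration. Using \eqref{half} and $m_{l(j)}\le m_l$, we get
\[
(1-\alpha_k)\big|\ip{p_k}{z_{k+1}-z_K}\big|\le\frac{1+\eta}{m_l}\sum_jr_kr_j
\le\rho\sum_j2\sqrt{\frac{m_{l(j)}}{m_l}d_kd_j}
\le\rho\sum_j\Big(d_j+\frac{m_{l(j)}}{m_l}d_k\Big).
\]
Also $\sum_{i=q}^{l-1}m_i/m_l\le(l^3-q^3)/(3l^2)$. By \eqref{slow}, the two half-steps of iteration $l$ thus contribute at most
\[
w_l\,\rho\left[E_{l-1}+\Big(lt+1+\frac l3-\frac{q^3}{3l^2}\Big)D_l\right]
\]
to the right-hand side of \eqref{parts}. By \eqref{nearconvex}, their contribution to the left-hand side is at least
\[
w_l\Big[E_l+E_{l-1}-\frac t{10}E_l\Big]=w_l\left[\Big(2-\frac t{10}\Big)E_{l-1}+\Big(1-\frac t{10}\Big)D_l\right].
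\]
Now $2-\frac t{10}-\rho=a_l$. Since $l\ge2$, we also have
\[
\rho\Big(lt+1+\frac l3\Big)-1+\frac t{10}\le\frac l3+\Big(\frac{21}{20}+\frac1{60}+\frac3{40}\Big)lt\le\frac l3+\frac43\,lt=b_l .
\]
Consequently,
\begin{equation}\label{tele}
\sum_{l=q}^Tw_l\frac{q^3}{3l^2}D_l\le\sum_{l=q}^Tw_l(b_lD_l-a_lE_{l-1})=\sum_{l=q}^T(V_lE_l-V_{l-1}E_{l-1})=E .
\end{equation}

\emph{The multipliers are large.} Put $u=T/(T+5l)\le1$ and $G_l=(T+5l)/(l+2)$. From $(1-\frac{3t}{20})(1+5t)\ge1+4t$ and $\frac1l=\sum_{j\ge1}(l+1)^{-j}$, we obtain
\[
\frac{V_{l-1}}{V_l}=1+\frac{a_l}{b_l}\ge1+\frac{3u}l\ge\Big(1+\frac u{l+1}\Big)^3
\ge\Big(1+\frac{T-10}{(T+5l)(l+1)}\Big)^3=\Big(\frac{G_{l-1}}{G_l}\Big)^3 .
\]
As $G_T\le6$ and $l+2\le2l$, this gives $V_l\ge\big(\frac{T+5l}{12l}\big)^3$, and so $w_l\ge3T^3/(12^3l^4)$. Substituting in \eqref{tele}, with $T^3=q^6$, yields \eqref{test}.

\paragraph{Part 2 of the proof: successful epochs.}
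Suppose that \eqref{test} holds, and that $\|\nabla F(z_k)\|^*_{z_k}>\eps$ at all points of the epoch. Let $q\le l\le2q$; note that $2q\le T$. Then $m_l\le4$ and $1-\alpha\ge2/5$. Let $k$ and $k+1$ be the half-steps of iteration $l$, and put $\lambda_j=\|p_j\|^*_{z_j}$.

Suppose that $\lambda_k\le\eps$. Whether or not the trial point is accepted, Lemma~\ref{lem:half}(a) gives $\|z_{k+1}-z_k\|_{z_k}\le1/(2M)$. Squared dual norms therefore grow by at most a factor of two from $z_k$ to $z_{k+1}$, and
\[
\eps^2<\big(\|\nabla F(z_{k+1})\|^*_{z_{k+1}}\big)^2\le2\lambda_k^2+\lambda_{k+1}^2 .
\]
So in all cases $\max\{\lambda_k,\lambda_{k+1}\}^2\ge\eps^2/3$, and Lemma~\ref{lem:half}(b) gives $D_l\ge\eps^2/90$. Summing over $q\le l\le2q$ in \eqref{test}, we conclude that
\begin{equation}\label{success}
E\ge c\,q^4\eps^2=c\,T^2\eps^2 .
\end{equation}

\paragraph{Part 3 of the proof: failed epochs.}
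We show that a failed epoch, including step 3, decreases $F$ by at least
\begin{equation}\label{failure}
c\,M^{-2}\,T^{-2-4/\nu}.
\end{equation}
Put $S_0=(600T^2)^{-1/\nu}/M$. If $\sqrt E>S_0/(30T)$, there is nothing to prove. Otherwise \eqref{small} holds, because $\nu\le2$, and we normalize at $z_0$. By Part 1, the index $k$ chosen in step 3 violates \eqref{nearconvex}. In particular, $v:=z_K-z_k\ne0$.

Let $l=l(k)$. There are at most $2l$ half-steps from $z_k$ to $z_K$, so \eqref{half} gives $\|v\|^2\le6lTE_l$. Hence $\beta_k>\|v\|^2/(120T^2)$. Define
\[
\varphi(s)=F\Big(\frac{z_k+z_K}2+s\frac v{\|v\|}\Big),\qquad h=\frac{\|v\|}2,\qquad\gamma=\frac1{60T^2}.
\]
By Taylor's theorem, $\varphi''(s_0)=-2\beta_k/\|v\|^2\le-\gamma$ for some $|s_0|\le h$. Fix any $S\in[S_0/2,S_0]$. Then $h\le R/2\le S/10$. We claim that
\begin{equation}\label{four}
\min\{\varphi(S),\varphi(-S),\varphi(S/2),\varphi(-S/2)\}\le F(z_0)-\gamma S^2/8 .
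\end{equation}

We first approximate $\varphi$ by a cubic. Since $M(R+S)\le0.1$, the segment $|s|\le S$ lies in $Z$, and on it $v/\|v\|$ has squared local norm at most $1.1$. By \eqref{R2},
\begin{equation}\label{second}
|\varphi''(s+s')+\varphi''(s-s')-2\varphi''(s)|\le2\,(1.1)^2(MS)^\nu\le\gamma/4\qquad\text{whenever }|s\pm s'|\le S .
\end{equation}
Let $P$ be the polynomial of degree at most three with $P''(\pm S)=\varphi''(\pm S)$, $P(0)=\varphi(0)$ and $P'(0)=\varphi'(0)$. Let $|\varphi''-P''|$ attain its maximum $e$ over $[-S,S]$ at $s$. Taking $s'=S-|s|$ in \eqref{second} gives $2e\le e+\gamma/4$. Thus
\[
P''(s_0)\le-\tfrac34\gamma,\qquad|\varphi(s)-P(s)|\le\tfrac18\gamma s^2\quad(|s|\le S).
\]

Next put $B=5S^2/8$ and $\tau=2(B-h^2)s_0/S^3$, so that $|\tau|\le1/8$. Let $\pi$ be the probability measure with masses $\frac14\pm\tau$ at $\pm S$ and $\frac14\mp2\tau$ at $\pm S/2$. Its first three moments are $0$, $B$ and $3(B-h^2)s_0$. Therefore
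\[
\int P\,d\pi-\frac{P(h)+P(-h)}2=\frac{B-h^2}2\,P''(s_0),
\]
and so
\[
\int\varphi\,d\pi-\frac{\varphi(h)+\varphi(-h)}2\le-\frac{3\gamma}8(B-h^2)+\frac\gamma8(B+h^2)\le-\frac{\gamma S^2}8 .
\]
The values $\varphi(\pm h)$ are $F(z_K)$ and $F(z_k)$, and both are at most $F(z_0)$. This proves \eqref{four}. Step 3 then yields $F(z)\le F(z_0)-\gamma S^2/16$, which gives \eqref{failure}.

\paragraph{Part 4 of the proof: counting the iterations.}
For later use we allow a finite cap. Consider consecutive complete epochs with total decrease at most $\delta$, in which all points satisfy $\|\nabla F(z_k)\|^*_{z_k}>\eps$. Let $q_{\max}$ be the largest value of $q$ used in them.

For each $q$, the transitions $q\to2q$ and $2q\to q$ alternate, so all but at most one of them can be grouped in pairs. With $T=q^2$, a pair takes at most $5T$ iterations. By \eqref{success} and \eqref{failure}, it decreases $F$ by at least
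\[
c\,\big(T^2\eps^2\big)^{1-\theta/2}\big(M^{-2}T^{-2-4/\nu}\big)^{\theta/2}=c\,T\eps^2(M\eps)^{-\theta}.
\]
The unpaired transitions take at most $Cq_{\max}^2$ iterations in total, by a geometric sum. Each remaining epoch is a success at the cap. It takes at most $\bar q^{\,2}$ iterations and decreases $F$ by at least $c\bar q^{\,4}\eps^2$. The total number of iterations is therefore at most
\begin{equation}\label{count}
C\left(q_{\max}^2+\frac\delta{\eps^2}(M\eps)^\theta+\frac\delta{\bar q^{\,2}\eps^2}\right).
\end{equation}

Now let $\bar q=\infty$, and apply this with $\delta=\Delta$ to the epochs that precede the first one containing a point with $\|\nabla F(z_k)\|^*_{z_k}\le\eps$. Every value $q>2$ used in these epochs, or in the next one, was first reached by a success at $q/2$. By \eqref{success}, it satisfies $q^2\le C\sqrt\Delta/\eps$. This proves the theorem.
\end{proof}

To obtain Theorem~\ref{thm:main}, apply Theorem~\ref{thm:sor2} to the function of Lemma~\ref{lem:dc}, with constant $8M$ and accuracy $\eps/64$. Then use Lemma~\ref{lem:dc}(c).

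\section{Optimality of the rates}\label{sec:opt}
We use the following lower bound, which sharpens that of \cite{CDHS2}.

\begin{theorem}[Zhou \cite{Zhou}]\label{thm:zhou}
Fix $\Delta,L_1,L_2>0$, and consider functions with initial gap at most $\Delta$, $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, in arbitrary dimension. As $\eps\to0$, every deterministic method needs $\Omega(\eps^{-7/4})$ value and gradient queries, in the worst case, to find $x$ with $\|\nabla f(x)\|\le\eps$. If the third derivative is also $L_3$-Lipschitz, for a fixed $L_3>0$, it needs $\Omega(\eps^{-5/3})$ queries.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For the lower bounds, take $L_1=1/2$, $L_2=M/3$ and $L_3=M^2/4$ in Theorem~\ref{thm:zhou}. Given $f$ in the corresponding class, set $f_1=\frac12\|\cdot\|^2$ and $f_2=f_1-f$. Both are $\frac12$-strongly convex and $(M,\nu)$-regular, with $\nu=1$ or $\nu=2$ respectively. Moreover, $\|\nabla f\|\le\sqrt{5/2}\,\sigma$. A DC oracle call can be answered with one value and gradient query to $f$, so Theorem~\ref{thm:zhou} applies.

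For the upper bounds, an iteration takes $O(1)$ oracle calls. By Theorem~\ref{thm:main}, it remains to replace the line search by $O(1)$ calls, and here we may use $M$ and $\nu$. Write $z_k=(y,\nabla f_2(x))$ and $z_K=(\hat y,\nabla f_2(\hat x))$, and compute
\[
\Lambda^2=\ip{\nabla f_1(\hat y)-\nabla f_1(y)}{\hat y-y}+\ip{\nabla f_2(\hat x)-\nabla f_2(x)}{\hat x-x}.
\]
Define $S_0$ as in Part 3 above, with $8M$ in place of $M$. Restart from the point with the lowest value of $f$ among $\hat y$ and, if $\Lambda>0$, those of the four points
\[
\frac{y+\hat y}2+\frac{sS_0}\Lambda(\hat y-y),\qquad s\in\Big\{\pm\frac34,\pm\frac38\Big\},
\]
that lie in $Q_1$. This never increases $F$. In the nontrivial case of Part 3, we have $(1-\eta)\|v\|^2\le\Lambda^2\le(1+\eta)\|v\|^2$. The four points are then the first blocks of the points in \eqref{four}, for $S=3S_0\|v\|/(4\Lambda)\in[S_0/2,S_0]$. Since $f\le F$, the bound \eqref{failure} remains valid, and the rest of the proof is unchanged.
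\end{proof}

\section{Consequences for linear convergence and for other methods}\label{sec:cons}

\subsection*{The Polyak--\L ojasiewicz inequality}
For gradient descent, the boosting analysis of \cite[Section 5]{AKT} gives a contraction factor $1-\Theta(\kappa)$, where $\kappa$ is the ratio of the Polyak--\L ojasiewicz modulus to the smoothness constant. For regular decompositions we obtain $\sqrt\kappa$ in place of $\kappa$, at an additive cost that does not depend on the accuracy.

\begin{corollary}\label{cor:PL}
Let $f_1$ and $f_2$ be $(M,\nu)$-regular, and let $\kappa\in(0,1]$. Assume that $\sigma(x)^2\ge2\kappa(f(x)-f^\star)$ whenever $f(x)\le f(x^1)$. Let $\bar q\ge2$ be the least power of two with $\bar q^{\,4}\ge1/\kappa$. For $0<\xi\le\Delta$, Algorithm~\ref{alg:2} reaches $f(y)-f^\star\le\xi$ within
\[
C\left(\frac1{\sqrt\kappa}\log\frac{2\Delta}\xi+\frac{(\kappa M^2\Delta)^{\theta/2}}\kappa+M^2\Delta\right)
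\]
iterations.
\end{corollary}
\begin{proof}
Let $\delta>0$ and $\eps=\min\{\sqrt{\kappa\delta/6},\,1/(64M)\}$. If a generated point has $\|\nabla F(z)\|_z^*\le\eps$, Lemma~\ref{lem:dc}(c) gives
\[
F(z)-f^\star\le\eps^2+2\eps^2/\kappa\le\delta/2 .
\]
Consider the epochs that start with $F-f^\star\in(\delta/2,\delta]$. The bound \eqref{count} applies to all but the last of them, and the last takes at most $\bar q^{\,2}\le4/\sqrt\kappa$ iterations. For either value of $\eps$, these epochs take at most
\[
C\big(\kappa^{-1/2}+\kappa^{-1}(\kappa M^2\delta)^{\theta/2}+M^2\delta\big)
\]
iterations. Sum over $\delta=2^{-j}\Delta>\xi$, $j\ge0$.
\end{proof}

\subsection*{The heavy-ball method}
Let $f$ have an $L$-Lipschitz gradient on $\R^n$, and take $f_1=L\|\cdot\|^2$ and $f_2=f_1-f$. While its trial points are accepted, Algorithm~\ref{alg:1} reads
\[
x^{k+1}=x^k+\alpha^2(x^k-x^{k-1})-\frac{(1+\alpha)^2}{2L}\nabla f(x^k).
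\]
So one boost lengthens the gradient step, whereas two boosts create momentum. Suppose that the second and third derivatives of $f$ are also Lipschitz. Given only $L$, Algorithm~\ref{alg:2} then finds a point with $\|\nabla f\|\le\eps$ using $O(\eps^{-5/3})$ gradients, together with its line searches. The logarithmic factor of \cite{CDHS0} is absent.

\subsection*{Alternating least squares}
Let $\mathcal B$ be a bilinear map with $\|\mathcal B(U,V)\|\le\beta\|U\|\|V\|$, where $\beta>0$. For $\mu>0$, consider
\[
F(U,V)=\tfrac12\|\mathcal B(U,V)-b\|^2+\tfrac\mu2\big(\|U\|^2+\|V\|^2\big).
\]
This covers regularized low-rank matrix completion and matrix sensing.

\begin{corollary}
This function satisfies Assumption~\ref{A} on the whole space, with $M=C\beta/\mu$ and $\nu=2$, and every trial point is accepted. Hence Theorem~\ref{thm:sor1} holds, from any starting point, for alternating least squares with the constant relaxation factor $1+\alpha$ and no safeguard. Theorem~\ref{thm:sor2} holds with exponent $5/3$.
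\end{corollary}
\begin{proof}
For $z=(U,V)$, the function $w\mapsto F(z+w)$ is a polynomial of degree at most four. Its cubic and quartic parts are
\[
\ip{\mathcal B(w_1,V)+\mathcal B(U,w_2)}{\mathcal B(w_1,w_2)}\qquad\text{and}\qquad\tfrac12\|\mathcal B(w_1,w_2)\|^2 .
\]
Here $\|\mathcal B(w_1,V)+\mathcal B(U,w_2)\|\le\sqrt2\,\|w\|_z$ and $\|\mathcal B(w_1,w_2)\|\le\frac\beta{2\mu}\|w\|_z^2$. By polarization, the third and fourth derivatives at $z$ have local norms at most $C\beta/\mu$ and $C(\beta/\mu)^2$. This gives \eqref{R1} and \eqref{R2}. Since $F$ is a strongly convex quadratic in each block, the trial point is $z+(1+\alpha)(z^\circ-z)$, where $z^\circ$ is the block minimizer. The left-hand side of \eqref{armijo} is then twice its nonnegative right-hand side.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}
With step lengths in $[0,1]$, boosting one step of the DCA changes only the constant in its worst-case complexity. For regular decompositions, boosting both steps changes the exponent, and with an occasional line search it attains the optimal exponents for $\nu=1$ and $\nu=2$. Our assumptions are not implied by those of \cite{AKT}, whose tight example has discontinuous second derivatives. Our absolute constants are large, and we make no claim about practical performance.

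The following questions remain open.
\begin{enumerate}
\item Does a suitable schedule of step lengths give the rate of Theorem~\ref{thm:fixed} at the iterates themselves, with neither averaging nor line search?
\item What is the best schedule within an epoch? The multipliers in Section~\ref{sec:adaptive} were chosen for ease of verification, and performance estimation may yield much better constants.
\item The identity \eqref{grad} relies on there being two blocks. Which nonconvex problems with three or more blocks admit a similar acceleration?
\end{enumerate}

\end{document}
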